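\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\bR{\mathbb{R}}
\newcommand\cS{\mathcal{S}}
\newcommand\cD{\mathcal{D}}
\newcommand\cE{\mathcal{E}}
\newcommand\cI{\mathcal{I}}
\newcommand\cM{\mathcal{M}}
\newcommand\iS{\mathrm{int}(\mathcal{S})}
\newcommand\bone{\mathbf{1}}
\newcommand\veps{\varepsilon}

\begin{document}

\title{Flat-Fee Mechanisms for Population Dynamics with Multiplicative Conformity Bias: Inducible States and Bias Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies mechanisms that may only add one fee, the same for every strategy, to fixed costs.
Such a fee has no effect on unbiased or additively biased logit decision makers.
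We show that it steers a population whose conformity bias multiplies the costs through a function $w$ common to all strategies.
First, for distinct costs and nondecreasing $x|w'(x)|$, we determine which states can be induced from every initial state, provided that the lowest admissible fee has a single equilibrium.
They are the states that rank the strategies by cost and solve a finite Laplace moment problem, and they form a set of full dimension.
For affine $w$, we determine the inducible set without the proviso.
Next, for affine $w$ with $w(0)\ge1$, we build from the Landau distribution a fee lottery that makes the unbiased logit equilibrium globally asymptotically stable.
It uses unbounded fees of both signs and depends on the costs through one number.
With three or more strategies, the condition $w(0)\ge1$ cannot be relaxed.
\end{abstract}

\section{Introduction}

A planner who wishes to change the choices of a population usually makes some options cheaper than others.
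This is not always permitted.
A regulator may have to stay neutral between competing suppliers, and a platform may set its service charge but not the prices of its sellers.
The remaining instrument is a \emph{flat fee}, an amount added to the cost of every option.
In the logit model only cost differences matter, so this instrument does nothing.
Actual choices, however, can respond when all prices move in parallel~\cite{HaS2013}.

Conformity bias is one possible source of such a response.
Yamashita \emph{et al.}~\cite{Y2021} attach two models of it to the logit dynamics.
In the first, which goes back to~\cite{BD2001}, a decreasing function of the popularity of a strategy is added to its cost.
In the second, taken from~\cite{CL2018}, the cost is multiplied by such a function.
They show that both biases cause a shortage of $\delta$-passivity, and they design mechanisms that compensate for it.
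The two models differ in a respect that is not used there: a flat fee cancels out of the additive model, but not out of the multiplicative one.
The multiplicative bias thus gives the planner an input that an unbiased population does not have.

The mechanisms known to us act on cost differences.
Those of~\cite{Y2021,CL2018} announce a separate cost for each strategy, the payoff dynamics of~\cite{PMS2019} generate a payoff for each strategy, and the adaptive controllers of~\cite{Z2024} modify selected entries of a payoff matrix.
The uniform rewards of~\cite{RRC2017} are equal across agents, but are paid for one preferred strategy.
To our knowledge, it has not been asked what can be achieved when all cost differences are fixed.

In this paper, we answer this question for the multiplicative model with a bias function $w$ common to all $n$ strategies.
We first derive two restrictions that no flat fee can overcome.
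We then design a mechanism which shows that, under the conditions below, there are no others.
Finally, we ask whether a flat fee can undo the bias that makes it effective.
The contributions are the following.
\begin{itemize}
\item For distinct costs and nondecreasing $x|w'(x)|$, we find the exact set of globally inducible states when the lowest admissible fee has one equilibrium (Theorem~\ref{th:main}). This covers biases of any strength if the only constraint is that costs stay non-negative. For affine $w$, we find the set for every lower limit on the fee (Theorem~\ref{th:affine}).
\item In the first of these settings, the set has full dimension, and for almost every target in it the least number of levels among which the fee must eventually alternate is $\lceil n/2\rceil$ (Corollary~\ref{cor:levels}).
\item For affine $w$ with $w(0)\ge1$, and for a class that includes $1/(1+vx)$ and $e^{-vx}$, a lottery over unbounded flat fees globally stabilizes the unbiased equilibrium (Theorem~\ref{th:cancel}). If $w(0)<1$ and $n\ge3$, there are costs for which no lottery does so (Theorem~\ref{th:sharp}).
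\end{itemize}

\section{Model Description}

\subsection{Biased Logit Dynamics under a Flat Fee}

Let $n\ge2$, let $\cS$ be the probability simplex in $\bR^n$ with relative interior $\iS$, and let $\bone$ denote a vector of ones.
For $\beta>0$, the logit choice function is
$Q_k(\tau)=e^{-\beta\tau_k}/\sum_l e^{-\beta\tau_l}$.
The strategies have fixed base costs $c\in\bR^n$, and the mechanism chooses a fee $s\in\bR$. A negative fee is a subsidy.
The population state $\pi$ obeys
\begin{align}
\dot\pi&=\eta\,(q(\pi,s)-\pi),\qquad \pi(0)\in\iS,\label{eq:model}\\
q(\pi,s)&:=Q\big(W(\pi)(c+s\bone)\big),\nonumber
\end{align}
where $\eta>0$ and $W(\pi)=\mathrm{diag}(w(\pi_1),\dots,w(\pi_n))$.
This is Model~2 of~\cite{Y2021} with actual cost $c+s\bone$ and a common bias function.
The next assumption is in force throughout.

\begin{assumption}\label{as:w}
The function $w$ is $C^1$ on $[0,1]$, with $w>0$ and $w'<0$.
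\end{assumption}

Sections~\ref{ssec:rest} and~\ref{ssec:general} also use the following one.

\begin{assumption}\label{as:reg}
The costs satisfy $c_1<\dots<c_n$, and $x|w'(x)|$ is nondecreasing on $[0,1]$.
\end{assumption}

The condition on $w$ holds for every concave $w$, in particular for the affine bias $w(x)=w_0-vx$ with $w_0>v>0$.
Define
\begin{align*}
\ell(y):=-\log w^{-1}(y),\qquad y\in Y:=(w(1),w(0)).
\end{align*}
Since $\ell'(w(x))=1/(x|w'(x)|)$, the condition says that $\ell$ is convex.

Fix a \emph{floor} $s_0\in\bR$.
A fee is \emph{admissible} if it is a bounded measurable function $s:[0,\infty)\to[s_0,\infty)$.
The choice $s_0=-c_1$ expresses that actual costs must be non-negative.
We call $\pi^*\in\iS$ \emph{inducible} if, for every $\pi(0)\in\iS$, some admissible fee achieves $\pi(t)\to\pi^*$.
The set of inducible states is denoted by $\cI$.

\subsection{Fee Lotteries}

Suppose that each decision maker, when revising her strategy, draws a fee from a probability distribution $P$ and pays it whichever strategy she picks.
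The mean dynamics is then
\begin{align}
\dot\pi=\eta\,(\bar q-\pi),\qquad \bar q:=\int q(\pi,s)\,P(ds).\label{eq:lottery}
\end{align}
A finite lottery can be imitated by a single fee that switches quickly.
This is the chattering principle of optimal control~\cite{G1978}.

\begin{lemma}\label{lem:chat}
Let $\bar\pi$ solve \eqref{eq:lottery} on $[0,t_1]$ for a lottery that gives probability $\lambda_j(t)$ to the level $a_j(t)$, $j=1,\dots,J$, where $\lambda_j$ and $a_j$ are continuous.
For every $\veps>0$, there is a piecewise continuous fee with $s(t)\in\{a_1(t),\dots,a_J(t)\}$ for which the solution of \eqref{eq:model} from $\bar\pi(0)$ stays within $\veps$ of $\bar\pi$.
\end{lemma}
\begin{proof}
Divide $[0,t_1]$ into intervals of length $h$.
In the interval starting at $t'$, use the $j$-th level for a time $\lambda_j(t')h$.
By uniform continuity, the integral of $q(\bar\pi,s)-\sum_j\lambda_jq(\bar\pi,a_j)$ over $[0,t]$ tends to zero as $h\to0$, uniformly in $t$.
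The function $q$ is Lipschitz in $\pi$, uniformly over bounded fees, so Gronwall's inequality gives the claim.
\end{proof}

\section{Analysis of the Decision Making Model}

\subsection{Two Restrictions on Flat Fees}

The first restriction is that a flat fee never lets a strategy overtake a cheaper one.

\begin{lemma}\label{lem:rank}
Let $c_k<c_l$. Under any bounded fee, $\pi_k(0)>\pi_l(0)$ implies $\pi_k(t)>\pi_l(t)$ for all $t\ge0$.
\end{lemma}
\begin{proof}
If $\pi_k=\pi_l$, then $q_k/q_l=e^{\beta w(\pi_k)(c_l-c_k)}>1$ for every $s$.
By compactness of $\cS$ and boundedness of the fee, $\dot\pi_k-\dot\pi_l>0$ whenever $|\pi_k-\pi_l|$ is small enough.
Hence $\pi_k-\pi_l$ cannot decrease to zero.
\end{proof}

The second restriction is a moment condition.

\begin{lemma}\label{lem:moment}
Let $\pi(t)\to\pi^*$ under a bounded fee, and let $L$ be the set of limit points of $s(t)$ as $t\to\infty$.
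Then $\pi^*$ lies in the convex hull of $q(\pi^*,L)$.
Equivalently, there are finitely many $a_j\in L$ and $\nu_j>0$ such that
\begin{align}
\pi^*_k=\sum_{j=1}^J\nu_j\,e^{-\beta w(\pi_k^*)(c_k+a_j)},\qquad k=1,\dots,n.\label{eq:moment}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:model}, the time average of $q(\pi(t),s(t))$ tends to $\pi^*$.
The distance from $q(\pi(t),s(t))$ to the compact convex hull of $q(\pi^*,L)$ tends to zero.
Thus $\pi^*=\sum_j\lambda_jq(\pi^*,a_j)$ for some convex combination.
Dividing $\lambda_j$ by the denominator of $q(\pi^*,a_j)$ gives $\nu_j$.
Conversely, \eqref{eq:moment} defines $\lambda_j$ in the same way, and summing over $k$ shows that $\sum_j\lambda_j=1$.
\end{proof}

Let $\cM$ be the set of $\pi^*\in\iS$ that satisfy $\pi_1^*>\dots>\pi_n^*$ and \eqref{eq:moment} with some $J\geq1$, $\nu_j>0$ and $a_j\ge s_0$.
Condition \eqref{eq:moment} asks that the numbers $\pi_k^*e^{\beta w(\pi_k^*)c_k}$ be the values of a Laplace transform at the points $\beta w(\pi_k^*)$.

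\subsection{Rest Points}\label{ssec:rest}

Let Assumption~\ref{as:reg} hold.
Write $\cE(s)$ for the set of rest points of \eqref{eq:model} under the constant fee $s$.
A constant fee produces a potential game, so the next lemma is essentially a case of~\cite{HS2007}.

\begin{lemma}\label{lem:const}
The set $\cE(s)$ is a nonempty compact subset of $\iS$, and every solution under the constant fee $s$ approaches it.
Each of its points has pairwise distinct entries.
\end{lemma}
\begin{proof}
The $q_k$ are bounded away from zero, so $\cE(s)$ and each solution lie in a compact subset of $\iS$.
The function $\sum_k\int_0^{\pi_k}(\log x+\beta w(x)(c_k+s))\,dx$ has time derivative $-\eta\sum_k(\pi_k-q_k)\log(\pi_k/q_k)$, and LaSalle's principle~\cite{K2002} applies.
Finally, $\pi_k=\pi_l$ with $k\ne l$ implies $q_k\ne q_l$.
\end{proof}

We next describe the states that a lottery can hold in the region
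\begin{align*}
\cD:=\{\pi\in\iS\mid \pi_1>\pi_k\ \text{for all }k\ge2\}.
\end{align*}
Fix weights $\alpha_1,\dots,\alpha_J>0$ with sum one.
For $a\in\bR^J$, $0<x<p<1$ and $k\ge2$, put
\begin{align*}
R_k(x,p,a):=\sum_j\alpha_j\,e^{-\beta w(x)(c_k+a_j)+\beta w(p)(c_1+a_j)}.
\end{align*}
At $\pi\in\cD$, consider the lottery that gives the level $a_j$ a probability proportional to $\alpha_j/q_1(\pi,a_j)$.
We call it the \emph{$\alpha$-lottery on $a$}. It yields
\begin{align}
\bar q_k/\bar q_1=R_k(\pi_k,\pi_1,a),\qquad k\ge2.\label{eq:ratio}
\end{align}
We say that $\pi\in\cD$ is \emph{balanced at $a$} if $\pi_k/\pi_1=R_k(\pi_k,\pi_1,a)$ for all $k\ge2$.
For $\pi^*\in\cD$, this is \eqref{eq:moment} with
\begin{align}
\nu_j=\alpha_j\pi_1^*e^{\beta w(\pi_1^*)(c_1+a_j)}.\label{eq:nualpha}
\end{align}
Every solution of \eqref{eq:moment} in $\cD$ arises in this way, because the equation for $k=1$ makes the $\alpha_j$ defined by \eqref{eq:nualpha} sum to one.
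The states balanced at $s\bone$ are those of $\cE(s)\cap\cD$.

To solve the balance equations, let $d:=w(x)-w(p)>0$ and
\begin{align}
m_k(x,p,a):=\frac{1}{\beta d}\log\frac{pR_k(x,p,a)}{x}.\label{eq:m}
\end{align}
Note that $m_k(x,p,a+\sigma\bone)=m_k(x,p,a)-\sigma$.
Thus $m_k$ is the surcharge at which strategy $k$ would just keep the share $x$ against a leader with share $p$.
The next lemma is the key to the design: in spite of conformity, a larger follower can bear only a smaller surcharge.

\begin{lemma}\label{lem:mono}
We have $\partial m_k/\partial x<0$, and $m_k(\cdot,p,a)$ has a unique zero $x_k(p,a)\in(0,p)$.
This zero is $C^1$ in $(p,a,\alpha)$ and satisfies $\partial x_k/\partial a_j<0$ and $x_2>\dots>x_n$.
It tends to $0$ as $\min_ja_j\to\infty$, and to $p$ as $\max_ja_j\to-\infty$.
\end{lemma}
\begin{proof}
Substituting $w(x)=w(p)+d$ in \eqref{eq:m} gives
\begin{align*}
m_k&=\frac{G(d)}{\beta d}-c_k-\frac{w(p)(c_k-c_1)}{d},\\
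G(d)&:=\log\sum_j\alpha_je^{-\beta a_jd}+\ell(w(p)+d)-\ell(w(p)).
\end{align*}
The function $G$ is $C^1$ and convex with $G(0)=0$, so $G(d)/d$ is nondecreasing.
The last term of $m_k$ has a positive derivative in $d$.
Since $w'<0$, we obtain $\partial m_k/\partial x<0$.
As $x\to0$, $G\to\infty$ while $d$ stays bounded, so $m_k\to\infty$.
As $x\to p$, $G(d)/d\to G'(0)$, so $m_k\to-\infty$.
The zero therefore exists and is unique.
The implicit function theorem and $\partial m_k/\partial a_j<0$ give its smoothness and monotonicity, and $m_k>m_{k+1}$ gives the ordering.
The limits follow because $m_k(x,p,0)-m_k(x,p,a)$ lies between $\min_ja_j$ and $\max_ja_j$.
\end{proof}

Define
\begin{align*}
\Pi(p,a)&:=(p,x_2(p,a),\dots,x_n(p,a)),\\
N(p,a)&:=\bone^\top\Pi(p,a).
\end{align*}
The states balanced at $a$ are exactly the points $\Pi(p,a)$ with $N(p,a)=1$.
In particular, a point of $\cE(s)\cap\cD$ is determined by its first entry.

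We finally examine the rest points at the floor.
Put $\cE_0:=\cE(s_0)$, $T_k:=c_k+s_0$, and
\begin{align*}
p_0:=\max_{\pi\in\cE_0}\pi_1,\qquad H_k(x):=\log x+\beta w(x)T_k.
\end{align*}
A state $\pi\in\iS$ belongs to $\cE_0$ if and only if $H_k(\pi_k)$ does not depend on $k$.

\begin{lemma}\label{lem:multi}
Let $\hat\pi\in\cE_0$ have largest entry $\hat\pi_i$.
Suppose that $i\ne1$, or that $i=1$ and some $\tilde\pi\in\cE_0\cap\cD$ has $\tilde\pi_1<\hat\pi_1$.
Then there is $x\in(0,\hat\pi_i)$ with $H_1(x)>H_1(\hat\pi_i)$ and $H_i(x)>H_i(\hat\pi_i)$.
Consequently, $\cE_0$ is a single point if
\begin{align}
\beta\,(c_1+s_0)\,|w'(1)|\le1.\label{eq:unique}
\end{align}
\end{lemma}
\begin{proof}
Since $H_i-H_1=\beta(c_i-c_1)w$ is nonincreasing, it suffices to prove the inequality for $H_1$.
If $i\ne1$, then $H_1(\hat\pi_1)=H_i(\hat\pi_i)>H_1(\hat\pi_i)$, and we take $x=\hat\pi_1$.
If $i=1$, take $x=\tilde\pi_1$ and suppose that $H_1(\tilde\pi_1)\le H_1(\hat\pi_1)$.
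By \eqref{eq:m}, $m_k(\tilde\pi_k,\hat\pi_1,s_0\bone)$ has the sign of
$H_1(\hat\pi_1)-H_k(\tilde\pi_k)=H_1(\hat\pi_1)-H_1(\tilde\pi_1)\ge0$.
Lemma~\ref{lem:mono} gives $\tilde\pi_k\le\hat\pi_k$ for all $k\ge2$, so $\bone^\top\tilde\pi<1$, a contradiction.

Under \eqref{eq:unique}, $xH_1'(x)=1-\beta T_1x|w'(x)|\ge0$ on $(0,1]$.
Neither case can then occur, so $\cE_0$ lies in $\cD$ and has one element.
\end{proof}

\section{Design of Flat-Fee Mechanisms}

\subsection{Mechanism for a General Target}\label{ssec:general}

Let Assumption~\ref{as:reg} hold.
The design uses the fee to regulate the share of the cheapest strategy only.
Lemma~\ref{lem:mono} then makes the other shares settle.

Let $N(p,a)=1$.
At $\pi\in\cD$, we apply the $\alpha$-lottery on $a+\sigma\bone$, where $\sigma$ solves
\begin{align}
\sum_{k\ge2}R_k(\pi_k,\pi_1,a)\,e^{-\beta d_k\sigma}=\frac1p-1\label{eq:fb}
\end{align}
with $d_k:=w(\pi_k)-w(\pi_1)>0$.
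The left side decreases from $\infty$ to $0$ with a negative derivative.
Hence $\sigma$ is unique, and both $\sigma$ and the closed-loop vector field are $C^1$ in $(\pi,p,a)$.

\begin{lemma}\label{lem:fb}
The state $\hat\pi=\Pi(p,a)$ is a rest point of \eqref{eq:lottery} under the feedback \eqref{eq:fb}, with $\sigma=0$ and a Hurwitz Jacobian on the tangent space of $\cS$.
\end{lemma}
\begin{proof}
Since $\hat\pi$ is balanced at $a$, it gives $\sigma=0$ and $\bar q=\hat\pi$.
By \eqref{eq:ratio} and \eqref{eq:fb}, $\bar q_1=p$ on $\cD$, so $\dot\pi_1=\eta(p-\pi_1)$.
It remains to study the invariant slice $\pi_1=p$, on which
\begin{align*}
\dot\pi_k=\eta\pi_k\big(e^{\beta d_k(m_k(\pi_k,p,a)-\sigma)}-1\big),\qquad k\ge2.
\end{align*}
The linearization at $\hat\pi$ is $\dot\xi_k=-\gamma_k(\mu_k\xi_k+\zeta)$ on the subspace $\sum_{k\ge2}\xi_k=0$.
Here $\gamma_k=\eta\beta\hat\pi_kd_k>0$, $\mu_k=-\partial m_k/\partial x>0$, and $\zeta$ is the linear part of $\sigma$.
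Using $\sum_{k\ge2}\dot\xi_k=0$, we get
\begin{align*}
\frac{d}{dt}\,\frac12\sum_{k\ge2}\mu_k\xi_k^2=-\sum_{k\ge2}\gamma_k(\mu_k\xi_k+\zeta)^2.
\end{align*}
The right side vanishes only if $\xi_k=-\zeta/\mu_k$ for all $k\geq2$.
Summing over $k$ then gives $\zeta=0$ and $\xi=0$.
\end{proof}

The feedback is local, but its set point can be moved along any path of balanced states, including states that are unstable without feedback.

\begin{lemma}\label{lem:path}
Let $(p^r,a^r)$, $r\in[0,1]$, be a continuous path with $N(p^r,a^r)=1$ for all $r$ and $\min_ja_j^r>s_0$ for $r<1$.
Put $\pi^r:=\Pi(p^r,a^r)$.
From every state in some neighborhood of $\pi^0$, an admissible fee achieves $\pi(t)\to\pi^1$, and its limit points are entries of $a^1$.
\end{lemma}
\begin{proof}
The construction is given in Appendix~\ref{app:path}.
\end{proof}

These lemmas lead to the first main result.

\begin{theorem}\label{th:main}
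Under Assumptions~\ref{as:w} and~\ref{as:reg}, the following hold.
\begin{itemize}
\item[(i)] $\cI\subset\cM$.
\item[(ii)] If $\cE_0\subset\cD$, every $\pi^*\in\cM$ with $\pi_1^*\ge p_0$ is inducible.
\item[(iii)] If $\cE_0$ is a single point, then $\cE_0\subset\cD$, every $\pi^*\in\cM$ has $\pi_1^*\ge p_0$, and $\cI=\cM$.
\end{itemize}
In particular, $\cI=\cM$ under \eqref{eq:unique}, and thus whenever $s_0\le-c_1$.
\end{theorem}
\begin{proof}
(i) Start from a state with $\pi_1>\dots>\pi_n$.
Lemmas~\ref{lem:rank} and~\ref{lem:moment} give $\pi_1^*\ge\dots\ge\pi_n^*$ and \eqref{eq:moment}.
By \eqref{eq:moment}, $\pi_k^*=\pi_l^*$ would imply $c_k=c_l$, so the order is strict.

(ii) Choose $\alpha$ by \eqref{eq:nualpha}, so that $\pi^*=\Pi(p^*,a^*)$ with $p^*\ge p_0$, $a^*\ge s_0\bone$ and $N(p^*,a^*)=1$.

We first describe the rest points of constant fees.
For $p\in(1/n,1)$, Lemma~\ref{lem:mono} shows that $N(p,s\bone)$ decreases from $np>1$ to $p<1$ as $s$ runs through $\bR$.
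So $N(p,s\bone)=1$ has a unique solution $s=\phi(p)$, which is continuous in $p$.
For fixed $s$, the function $R_2(\cdot,\cdot,s\bone)$ is bounded below by a positive constant, and $x_2=pR_2$.
Hence $N(p,s\bone)>1$ for $p$ near $1$, which means that $\phi(p)\to\infty$ as $p\to1$.
Since $p_0$ is the largest solution of $\phi(p)=s_0$, we conclude that
\begin{align}
\phi(p)>s_0\quad\text{for all }p\in(p_0,1).\label{eq:above}
\end{align}

We next bring the state to this part of the curve.
By monotonicity in $s$ and compactness, there is $s_1>s_0$ with $N(p,s_1\bone)<1$ for all $p\in[1/n,p_0]$.
From any initial state, apply the fee $s_0$.
By Lemma~\ref{lem:const} and $\cE_0\subset\cD$, the state enters $\cD$ in finite time.
Then apply the fee $s_1$.
By Lemmas~\ref{lem:rank} and~\ref{lem:const}, the state stays in $\cD$ and has a limit point in $\cE(s_1)\cap\cD$.
This point is $\Pi(p',s_1\bone)$ with $\phi(p')=s_1$, and $p'>p_0$ by the choice of $s_1$.

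It remains to join $(p',s_1\bone)$ to $(p^*,a^*)$ by a path as in Lemma~\ref{lem:path}.
First follow $(p,\phi(p)\bone)$ as $p$ moves linearly from $p'$ to $p^*$.
By \eqref{eq:above}, the levels exceed $s_0$ except possibly at the end.
If $p^*=p_0$, then $N(p_0,a^*)=N(p_0,s_0\bone)$ forces $a^*=s_0\bone$, and the path is complete.

If $p^*>p_0$, then $N(p^*,s_0\bone)>1$, so $a^*\ne s_0\bone$.
For $r\in[0,1]$, put $e^r:=(1-r)\bone+r(a^*-s_0\bone)$ and consider the equation
\begin{align}
N(p^*,s_0\bone+\kappa e^r)=1,\qquad\kappa>0.\label{eq:ray}
\end{align}
The left side exceeds $1$ at $\kappa=0$ and has a negative derivative in $\kappa$.
For $r<1$ it tends to $p^*<1$ as $\kappa\to\infty$, and for $r=1$ it equals $1$ at $\kappa=1$.
Thus \eqref{eq:ray} has a unique solution $\kappa(r)$, which is continuous on $[0,1]$ by the implicit function theorem.
The levels $s_0\bone+\kappa(r)e^r$ run from $\phi(p^*)\bone$ to $a^*$ and exceed $s_0$ for $r<1$.
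Appending this piece completes the path.

(iii) A solution that starts in $\cD$ stays there, so Lemma~\ref{lem:const} places the single point of $\cE_0$ in $\cD$.
Let $\pi^*=\Pi(p^*,a^*)\in\cM$.
Then $N(p^*,s_0\bone)\ge N(p^*,a^*)=1$, whereas $N(1/n,s_0\bone)<1$.
Some point of $\cE_0$ therefore has its first entry in $(1/n,p^*]$, so $p_0\le p^*$.
Now apply (i) and (ii).
The last assertion follows from Lemma~\ref{lem:multi}.
\end{proof}

With a high floor, conformity can create several rest points.
For the affine bias, we show that no fee schedule releases the population from the resulting lock-in, which settles all floors.

\begin{theorem}\label{th:affine}
Let $w(x)=w_0-vx$ with $w_0>v>0$, and let $c_1<\dots<c_n$. For every $s_0\in\bR$,
\begin{align*}
\cI=\begin{cases}\{\pi\in\cM\mid\pi_1\ge p_0\}&\text{if }\cE_0\subset\cD,\\ \emptyset&\text{otherwise.}\end{cases}
\end{align*}
\end{theorem}
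\begin{proof}
By Theorem~\ref{th:main}(iii), we may assume that $\cE_0$ has several points.
If $\cE_0\not\subset\cD$, take $\hat\pi\in\cE_0\setminus\cD$.
Otherwise take $\hat\pi\in\cE_0$ with $\hat\pi_1=p_0$.
Let $\hat\pi_i$ be its largest entry, and put $\rho_k:=\hat\pi_k/\hat\pi_i<1$ for $k\ne i$.
We claim that
\begin{align}
\rho_kT_k<T_i\qquad\text{for all }k\ne i.\label{eq:lock}
\end{align}
Each $H_k$ is concave, with $xH_k'(x)=1-\beta vxT_k$.
Lemma~\ref{lem:multi} gives $H_i'(\hat\pi_i)<0$, that is, $\beta v\hat\pi_iT_i>1$.
In particular $T_i>0$, which proves \eqref{eq:lock} for $k<i$.
For $k>i$, we have $H_k(\hat\pi_i)>H_i(\hat\pi_i)=H_k(\hat\pi_k)$.
Hence $H_k'(\hat\pi_k)>0$, that is, $\beta v\hat\pi_kT_k<1$, and \eqref{eq:lock} follows again.

Let $\mathcal K:=\{\pi\in\cS\mid\pi_k\le\rho_k\pi_i\text{ for all }k\ne i\}$.
Summing the inequalities shows that $\pi_i\ge\hat\pi_i$ on $\mathcal K$.
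On the face $\pi_k=\rho_k\pi_i$ of $\mathcal K$,
\begin{align*}
\frac1\beta\log\frac{q_k}{q_i}={}&w_0(T_i-T_k)\\
&+v\pi_i\big[\rho_kT_k-T_i-(1-\rho_k)(s-s_0)\big].
\end{align*}
By \eqref{eq:lock}, the maximum over $\pi_i\ge\hat\pi_i$ and $s\ge s_0$ is attained at $(\hat\pi_i,s_0)$, where $q_k/q_i=\rho_k$.
Thus $\dot\pi_k-\rho_k\dot\pi_i=\eta(q_k-\rho_kq_i)\le0$ on this face for every $s\ge s_0$.
The vector field is Lipschitz in $\pi$ and belongs to the tangent cone of the polytope $\mathcal K$ at each of its points.
By Nagumo's theorem~\cite{B1999}, $\mathcal K$ is invariant under every admissible fee.

Starting from $\hat\pi$ shows that $\cI\subset\mathcal K\cap\cM$.
If $i\ne1$, this set is empty.
If $i=1$, its points have $\pi_1\ge p_0$, and Theorem~\ref{th:main}(ii) gives the reverse inclusion.
\end{proof}

Constant fees hold only a curve of states in $\cD$.
The next result measures what is gained by varying the fee.

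\begin{corollary}\label{cor:levels}
Let Assumptions~\ref{as:w} and~\ref{as:reg} hold, and let $\cE_0\subset\cD$.
The set $\{\pi\in\cM\mid\pi_1\ge p_0\}$ has nonempty interior in $\cS$.
Each of its points can be induced by fees with at most $\lceil n/2\rceil$ limit points, and for almost every one of them fewer do not suffice.
\end{corollary}
\begin{proof}
We use two facts from~\cite[Chs.~I--II]{KS1966}.
For distinct $y_1,\dots,y_n$, the functions $s\mapsto e^{-\beta y_ks}$ form a Chebyshev system, so the matrix of their values at $n$ distinct points is invertible.
Moreover, their integrals against a finite positive measure on a compact interval are reproduced by a positive measure on that interval with at most $\lceil n/2\rceil$ atoms.

Take $p\in(p_0,1)$, $J=n$ and any weights $\alpha$.
As in \eqref{eq:ray}, there is $\kappa>0$ such that $a=s_0\bone+\kappa(1,2,\dots,n)$ satisfies $N(p,a)=1$.
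Then $\Pi(p,a)\in\cM$.
By the first fact, \eqref{eq:moment} with these levels has a positive solution $\nu$ for all nearby states as well.
This proves the first claim.
The second fact and the proof of Theorem~\ref{th:main}(ii) give the upper bound.

If a fee with at most $J$ limit points induces $\pi^*$, then $\pi^*$ is balanced at a vector of at most $J$ levels by Lemma~\ref{lem:moment}.
For $J$ levels, the parameters $(p,a,\alpha)$ with $N=1$ form a $C^1$ manifold of dimension $2J-1$.
Its image under the $C^1$ map $\Pi$ is a null set of $\cS$ when $2J-1<n-1$.
\end{proof}

\begin{remark}
For $n=3$, put $y_k=w(\pi_k)$, $b_k=\pi_ke^{\beta y_kc_k}$ and $\gamma=(y_3-y_1)/(y_2-y_1)$.
A state with $\pi_1>\pi_2>\pi_3$ belongs to $\cM$ for some floor if and only if $b_3/b_1\ge(b_2/b_1)^\gamma$.
Indeed, \eqref{eq:moment} says that $(b_2/b_1,b_3/b_1)$ lies in the convex hull of the graph of $u^\gamma$, $u>0$.

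This test shows that the condition on $w$ in Assumption~\ref{as:reg} cannot simply be dropped.
Choose $w$ steep near $1/3$ and nearly flat elsewhere, with $w(\frac13+\delta)+w(\frac13-\delta)=2w(\frac13)$ for $|\delta|\le\frac13$.
Let $c=\veps(0,1,1+\veps)$ with $\veps>0$ small.
The state $(0.5,0.4,0.1)$ passes the test, because $\gamma$ is large.
At $\pi_2=1/3$, however, $\log(q_1q_3/q_2^2)=\beta\veps(w(\pi_1)-\veps w(\pi_3))>0$ for every fee, so $q_2<1/3$.
Hence $\pi_2$ never crosses $1/3$ from below, and this state is not inducible for any floor.
\end{remark}

\begin{remark}
The mechanisms of~\cite{Y2021,CL2018} aim at arbitrary interior targets and use $n$ cost signals.
Theorems~\ref{th:main} and~\ref{th:affine} identify what remains possible with one signal.
Moving slowly along a path of steady states is a known technique~\cite{CT2004}, and the curve $\Pi(p,\phi(p)\bone)$ is an analogue of the principal branch of logit equilibria~\cite{T2005}.
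Such methods reach only the connected component in which they start.
The additional ingredient here is Lemma~\ref{lem:mono}, which places all the targets of Theorem~\ref{th:main}(ii) in one component.
\end{remark}

\subsection{Mechanism for Canceling the Bias}

Without bias, that is, with $w\equiv1$, the population would settle at $Q(c)$.
We now take this state as the target.
More generally, we consider $Q(\theta c)$ with $\theta>0$, the equilibrium of unbiased decision makers with precision $\theta\beta$.
Assumption~\ref{as:reg} is not imposed in this subsection.

We call a positive measure $\nu$ on $\bR$ \emph{canceling} for $(w,\theta)$ if
\begin{align}
\int e^{-\beta w(x)u}\,\nu(du)=x^{1-w(x)/\theta}\quad\text{for all }x\in(0,1).\label{eq:cancel}
\end{align}
This identity involves neither $n$ nor $c$.
Given such a measure, put
\begin{align*}
h_k(u):=\pi_k^{w(\pi_k)/\theta}\,e^{-\beta w(\pi_k)u},
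\end{align*}
so that $\int h_k\,d\nu=\pi_k$.
The mechanism is the lottery
\begin{subequations}\label{eq:mech}
\begin{align}
&s=\bar s+u,\qquad u\sim\sum_k h_k(u)\,\nu(du),\\
&\bar s:=\frac{1}{\beta\theta}\log\sum_ke^{-\beta\theta c_k}.
\end{align}
\end{subequations}
It is a static feedback of $\pi$.
It does not involve $\eta$, and it depends on the costs only through $\bar s$.

Recall that $\ell$ is a \emph{Pick function} on $Y$ if it continues analytically from $Y$ to the upper half-plane with non-negative imaginary part.

\begin{lemma}\label{lem:exist}
A canceling measure exists in each of the following cases.
\begin{itemize}
\item[(a)] $w$ is affine and $0<\theta\le w(0)$.
\item[(b)] $\ell$ is a Pick function on $Y$ and $w(1)\le\theta\le w(0)$.
\end{itemize}
The condition on $\ell$ holds for $w(x)=w_0/(1+vx)$ and $w(x)=w_0e^{-vx}$, for all $w_0,v>0$.
\end{lemma}
\begin{proof}
The measures are constructed in Appendix~\ref{app:exist}.
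\end{proof}

For $w(x)=1-vx$ and $\theta=1$, the lottery has a simple description.
Let $\psi$ be the Landau density, defined by $\int e^{-xt}\psi(t)\,dt=x^x$ for $x>0$.
Pick a strategy $k$ with probability $\pi_k$, draw $t$ from the density proportional to $e^{-v\pi_kt}\psi(t)$, and charge $\bar s-(t+\log v)/\beta$.

\begin{theorem}\label{th:cancel}
Let Assumption~\ref{as:w} hold, and let $\nu$ be canceling for $(w,\theta)$.
For every $n\ge2$ and $c\in\bR^n$, the state $\pi^*=Q(\theta c)$ is globally asymptotically stable in $\iS$ for the system \eqref{eq:lottery} with \eqref{eq:mech}.
\end{theorem}
\begin{proof}
The Laplace transform in \eqref{eq:cancel} is finite on an open interval.
We may therefore differentiate under the integral sign, and $\bar q$ is $C^1$ on $\iS$.
Define
\begin{align*}
z_k:=\frac{w(\pi_k)}{\theta}\log\frac{\pi_k^*}{\pi_k},\qquad V(\pi):=\max_kz_k.
\end{align*}
Since $\pi_k^*=e^{-\beta\theta(c_k+\bar s)}$, we have $e^{-\beta w(\pi_k)(c_k+\bar s+u)}=e^{z_k}h_k(u)$.
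It follows that
\begin{align}
\bar q_k=\int h_k(u)\,\frac{\sum_lh_l(u)}{\sum_le^{z_l-z_k}h_l(u)}\,\nu(du).\label{eq:qbar}
\end{align}
At $\pi=\pi^*$ we have $z=0$, so $\bar q=\pi$ and $V=0$.

Let $\pi\ne\pi^*$.
Then $z$ has entries of both signs, so $V>0$.
If $z_k=V$, the fraction in \eqref{eq:qbar} exceeds $1$ for every $u$.
Hence $\bar q_k>\int h_k\,d\nu=\pi_k$ and $\dot\pi_k>0$.
For such $k$ we also have $\pi_k<\pi_k^*$, and therefore
\begin{align*}
\theta\,\frac{dz_k}{d\pi_k}=w'(\pi_k)\log\frac{\pi_k^*}{\pi_k}-\frac{w(\pi_k)}{\pi_k}<0.
\end{align*}
Thus $\dot z_k<0$ for every maximizing $k$, and the upper Dini derivative of $V$ is negative.

Finally, $V\to\infty$ at the boundary of $\cS$.
Its sublevel sets are therefore compact and invariant, which gives stability.
On the limit set of a solution $V$ is constant, so this invariant set is $\{\pi^*\}$.
\end{proof}

The last theorem shows that the bound $\theta\le w(0)$ is exact, and that a bounded deterministic fee also reaches the target in the affine case.

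\begin{theorem}\label{th:sharp}
Let Assumption~\ref{as:w} hold, and let $n\ge3$ and $c_1<\dots<c_n$.
\begin{itemize}
\item[(i)] Let $\theta>w(0)$ and fix $c_1,\dots,c_{n-1}$. For all large $c_n$, the state $Q(\theta c)$ is neither a rest point under any lottery nor the limit of a solution under any bounded fee.
\item[(ii)] Let $w$ be affine and $0<\theta\le w(0)$. Then $Q(\theta c)$ is inducible for all sufficiently low floors, but it is not a rest point under any constant fee.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\pi^*=Q(\theta c)$ and $y_k=w(\pi_k^*)$.
Suppose that $\pi^*=\int q(\pi^*,s)P(ds)$, and let $Z(s)$ be the denominator of $q(\pi^*,s)$.
By H\"older's inequality, $F(y):=\log\int e^{-\beta ys}Z(s)^{-1}P(ds)$ is convex.
Moreover,
\begin{align}
F(y_k)&=\log\pi_k^*+\beta y_kc_k\nonumber\\
&=(1-y_k/\theta)\log\pi_k^*-\beta\bar sy_k.\label{eq:F}
\end{align}

(i) As $c_n\to\infty$, the numbers $y_1<y_2<y_n$ tend to distinct limits, with $y_n\to w(0)<\theta$.
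The right side of \eqref{eq:F} stays bounded for $k=1,2$ and tends to $-\infty$ for $k=n$.
For large $c_n$ this contradicts convexity, whatever $P$ is.
Bounded fees are covered by Lemma~\ref{lem:moment}.

(ii) By Lemma~\ref{lem:exist} and Theorem~\ref{th:cancel}, $\pi^*$ is the mean of a random vector with values in $q(\pi^*,\bR)$.
In finite dimensions, such a mean lies in the convex hull of the set of values.
Hence $\pi^*\in\cM$ for all low floors, and Theorem~\ref{th:main} applies.
For a constant fee, $F$ is affine.
By \eqref{eq:F}, the strictly convex function $(1-w_0/\theta)\log x+(v/\theta)x\log x$ would then agree with an affine function at three distinct points, which is impossible.
\end{proof}

\begin{remark}
The conditions in~\cite{Y2021} require a feedback gain that grows with the strength of the bias.
The lottery \eqref{eq:mech} has no gain condition and changes no cost difference, but it requires knowledge of $w$ and $\beta$ and uses unbounded fees.
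Two ideas from demand estimation are close to the design.
Mixing laws related to stable distributions are used in~\cite{C1997} to preserve the logit form, and the comparison at a maximizing index in \eqref{eq:qbar} is the substitution property behind the share inversion of~\cite{Be1994}.
\end{remark}

\section{Conclusion}

We studied what a fee that treats all strategies alike can achieve in a logit population with a common multiplicative conformity bias.
For distinct costs, we determined the inducible set when $x|w'(x)|$ is nondecreasing and the floor has one rest point, and for every floor when $w$ is affine.
We also constructed lotteries that restore the unbiased equilibrium, and showed that for affine $w$ and $n\ge3$ this is possible for all costs exactly when $w(0)\ge1$.
Strategy-dependent bias functions, and prescribed limits on the size or the switching rate of the fee, are not covered.

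\appendices

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

Call \eqref{eq:fb} with parameters $(p^r,a^r)$ the feedback $r$.
By Lemma~\ref{lem:fb}, its Jacobian at $\pi^r$ is Hurwitz.
The vector field is jointly $C^1$, so the solution of the Lyapunov equation is continuous in $r$, and the linearization error is uniformly small.
Hence there are $C,\gamma,\bar\delta>0$, independent of $r\in[0,1]$, such that
\begin{align*}
\|\pi(t)-\pi^r\|\le Ce^{-\gamma t}\|\pi(0)-\pi^r\|
\end{align*}
under the feedback $r$ whenever $\|\pi(0)-\pi^r\|\le\bar\delta$.

Let $I_i:=[1-2^{-i},1-2^{-i-1}]$ for $i\ge0$.
On $I_i$, the margin $\min_ja_j^r-s_0$ has a positive lower bound.
Since $\sigma$ is continuous and vanishes at $\pi^r$, we can choose a decreasing sequence $\delta_i\in(0,\min\{\bar\delta,2^{-i}\}]$ with the following property.
For $r\in I_i$, every solution under the feedback $r$ that starts within $\delta_i$ of $\pi^r$ stays within $2^{-i}$ of $\pi^r$, has $|\sigma|\le2^{-i}$, and uses only levels above $s_0$.

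Subdivide each $I_i$ into finitely many pieces to obtain $0=r_0<r_1<\cdots\to1$, where $[r_{h-1},r_h]\subset I_{i(h)}$ and $\|\pi^{r_h}-\pi^{r_{h-1}}\|\le\delta_{i(h)}/2$.
Suppose that step $h\ge1$ starts within $\delta_{i(h)}/2$ of $\pi^{r_{h-1}}$, and hence within $\delta_{i(h)}$ of $\pi^{r_h}$.
For $h=1$, this defines the required neighborhood.
Follow the solution under the feedback $r_h$ for at least one time unit, and until it is within $\delta_{i(h+1)}/4$ of $\pi^{r_h}$.
By Lemma~\ref{lem:chat}, a fee that switches among the same levels follows this solution with error at most $\delta_{i(h+1)}/4$.
Applying that fee establishes the hypothesis of step $h+1$.

The resulting fee is defined on $[0,\infty)$ and is admissible.
During step $h$, the state is within $2^{1-i(h)}$ of $\pi^{r_h}$, and the fee is within $2^{-i(h)}$ of an entry of $a^{r_h}$.
Letting $h\to\infty$ proves the lemma.

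\section{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

(a) Let $w(x)=w_0-vx$ and $b:=w_0/\theta-1\ge0$.
The right side of \eqref{eq:cancel} is $x^{-b}x^{vx/\theta}$.
For every $\kappa>0$, there is a totally skewed $1$-stable law with Laplace transform $e^{\kappa x\log x}$, $x>0$~\cite[Prop.~1.2.12]{ST1994}.
The case $\kappa=1$ is the Landau law.
Also, $x^{-b}$ is the Laplace transform of $t^{b-1}dt/\Gamma(b)$ on $(0,\infty)$ if $b>0$, and of the unit mass at $0$ if $b=0$.
Taking $\kappa=v/\theta$ and convolving, we obtain a positive measure $\Lambda$ with
\begin{align*}
\int e^{-xt}\Lambda(dt)=x^{1-w(x)/\theta}.
\end{align*}
The image of $e^{-w_0t/v}\Lambda(dt)$ under $u=-t/(\beta v)$ satisfies \eqref{eq:cancel}.

(b) With $y=w(x)$, the right side of \eqref{eq:cancel} is $e^{K(y)}$, where $K(y):=(y-\theta)\ell(y)/\theta$.
A Pick function on $Y$ has the representation~\cite[Ch.~II]{D1974}
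\begin{align*}
\ell(y)=A+By+\int\Big(\frac{1}{t-y}-\frac{t}{1+t^2}\Big)\mu(dt),
\end{align*}
where $A\in\bR$, $B\ge0$, and $\mu$ is a positive measure with $\mu(Y)=0$ and $\int(1+t^2)^{-1}\mu(dt)<\infty$.
Differentiating twice gives
\begin{align*}
\theta K''(y)=2B+\int\frac{2(t-\theta)}{(t-y)^3}\,\mu(dt).
\end{align*}
Since $\theta$ lies in the closure of $Y$ and $t\notin Y$, the integrand equals
\begin{align*}
\frac{2|t-\theta|}{|t-y|^3}=|t-\theta|\int_0^\infty r^2e^{-r|t-y|}\,dr,
\end{align*}
and the sign of $t-y$ does not depend on $y\in Y$.
Hence $K''(y)=\int e^{yr}M(dr)$ on $Y$ for a positive measure $M$ on $\bR$.

Fix $y_0\in Y$, and let $M_0(dr):=e^{y_0r}M(dr)$, which is a finite measure.
Integrating twice, we find for $y_0+h\in Y$ that
\begin{align*}
K(y_0+h)-K(y_0)=K'(y_0)h+\int\frac{e^{hr}-1-hr}{r^2}M_0(dr),
\end{align*}
where the integrand is $h^2/2$ at $r=0$.
By the L\'evy--Khintchine formula for exponential moments~\cite[Thms.~8.1 and~25.17]{S1999}, the right side is $\log\mathbb E\,e^{hX}$ for an infinitely divisible variable $X$ with Gaussian variance $M_0(\{0\})$ and L\'evy measure $r^{-2}M_0(dr)$ on $r\ne0$.
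Thus $e^{K(y)}=\mathbb E[e^{K(y_0)-y_0X}e^{yX}]$.
Weighting the law of $X$ by $e^{K(y_0)-y_0X}$ and substituting $u=-X/\beta$ gives $\nu$.

For the two examples, $w^{-1}(y)$ equals $(w_0/y-1)/v$ and $(\log w_0-\log y)/v$, respectively.
Both functions map the upper half-plane into the lower one and are positive on $Y$, so $\ell=-\log w^{-1}$ is a Pick function on $Y$.

\begin{thebibliography}{99}

\bibitem{HaS2013}
J.~S. Hastings and J.~M. Shapiro, ``Fungibility and consumer choice: Evidence from commodity price shocks,'' \emph{Quart. J. Econ.}, vol.~128, 2013.

\bibitem{Y2021}
S.~Yamashita, K.~Irifune, T.~Hatanaka, Y.~Wasa, K.~Hirata, and K.~Uchida, ``Passivity-based analysis and design for population dynamics with conformity biases,'' arXiv:2111.10560, 2021.

\bibitem{BD2001}
W.~A. Brock and S.~N. Durlauf, ``Discrete choice with social interactions,'' \emph{Rev. Econ. Stud.}, vol.~68, 2001.

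\bibitem{CL2018}
Y.~Cheng and C.~Langbort, ``On informational nudging for boundedly rational decision makers,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018.

\bibitem{PMS2019}
S.~Park, N.~C. Martins, and J.~S. Shamma, ``Payoff dynamics model and evolutionary dynamics model: Feedback and convergence to equilibria,'' arXiv:1903.02018, 2019.

\bibitem{Z2024}
L.~Zino, M.~Ye, G.~C. Calafiore, and A.~Rizzo, ``Equilibrium selection in replicator equations using adaptive-gain control,'' arXiv:2407.09305, 2024.

\bibitem{RRC2017}
J.~Riehl, P.~Ramazi, and M.~Cao, ``Control of asynchronous imitation dynamics on networks,'' arXiv:1704.04416, 2017.

\bibitem{G1978}
R.~V. Gamkrelidze, \emph{Principles of Optimal Control Theory}. Plenum, 1978.

\bibitem{HS2007}
J.~Hofbauer and W.~H. Sandholm, ``Evolution in games with randomly disturbed payoffs,'' \emph{J. Econ. Theory}, vol.~132, 2007.

\bibitem{K2002}
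H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{B1999}
F.~Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol.~35, 1999.

\bibitem{KS1966}
S.~Karlin and W.~J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem{CT2004}
J.-M. Coron and E.~Tr\'elat, ``Global steady-state controllability of one-dimensional semilinear heat equations,'' \emph{SIAM J. Control Optim.}, vol.~43, 2004.

\bibitem{T2005}
T.~L. Turocy, ``A dynamic homotopy interpretation of the logistic quantal response equilibrium correspondence,'' \emph{Games Econ. Behav.}, vol.~51, 2005.

\bibitem{C1997}
N.~S. Cardell, ``Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity,'' \emph{Econometric Theory}, vol.~13, 1997.

\bibitem{Be1994}
S.~T. Berry, ``Estimating discrete-choice models of product differentiation,'' \emph{RAND J. Econ.}, vol.~25, 1994.

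\bibitem{ST1994}
G.~Samorodnitsky and M.~S. Taqqu, \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.

\bibitem{D1974}
W.~F. Donoghue, \emph{Monotone Matrix Functions and Analytic Continuation}. Springer, 1974.

\bibitem{S1999}
K.~Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge Univ. Press, 1999.

\end{thebibliography}

\end{document}
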